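# Euler-Lagrange conditions for delay-differential inclusions in Asplund spaces via nonconvex separation

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the extended Euler-Lagrange conditions obtained by Mordukhovich, Wang and Wang (2008) for delay-differential inclusions with multivalued initial conditions. The state space and its dual are Asplund. The velocity map is compact-valued, the data are Lipschitzian on neighborhoods of the optimal arc and a.e. continuous in time, and the initial sets are compact and convex. The target set is either sequentially normally compact or, with a fixed left endpoint, given by finitely many Lipschitzian equalities and inequalities. The proof applies the extremal principle to one pair of sets in a Lebesgue space. It involves no discretization and needs no relaxation stability. The original theorem also asserts that the closure in the Euler-Lagrange inclusion is superfluous in reflexive spaces. We prove this in finite dimensions and show that it is false in $\ell^2$.

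**Keywords:** optimal control, delay-differential inclusions, Euler-Lagrange inclusion, extremal principle, Asplund spaces.

## 1. Introduction, statement of the problem, and earlier work

This paper concerns necessary optimality conditions for the following Bolza problem. Let $X$ be a Banach space, $I=[a,b]$, and $\Delta>0$. An *arc* is a mapping $x\colon[a-\Delta,b]\to X$ that is Bochner integrable on the *tail* $[a-\Delta,a)$ and satisfies $x(t)=x(a)+\int_a^t\dot x(s)\,ds$ on $I$ for a Bochner integrable $\dot x$. Problem $(P)$ is to minimize

$$J[x]:=\varphi(x(a),x(b))+\int_a^b f(x(t),x(t-\Delta),\dot x(t),t)\,dt$$

over the arcs satisfying

$$\dot x(t)\in F(x(t),x(t-\Delta),t)\quad\text{a.e. } t\in I,\tag{1.1}$$

$$x(t)\in C(t)\quad\text{a.e. } t\in[a-\Delta,a),\tag{1.2}$$

$$(x(a),x(b))\in\Omega=\Omega_a\times\Omega_b.\tag{1.3}$$

Mordukhovich, Wang and Wang (2008), cited below as MWW, derived extended Euler-Lagrange conditions for $(P)$ when $X$ and $X^*$ are Asplund. Their main result is Theorem 4 of that paper, and their Theorem 5 is a version with functional endpoint constraints. They use discrete approximations, following Mordukhovich (1995, 2006b) and, for delays in finite dimensions, Mordukhovich and Wang (2003). This requires approximating trajectories, proving convergence of discrete minimizers under relaxation stability, and analyzing the discrete problems in two separate cases. For a recent use of the method see Bouach, Haddad and Mordukhovich (2024).

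Other proofs are known for $X=\mathbb R^n$ without delay; see Ioffe (1997, 2019a), Vinter and Zheng (1997), and Clarke (2005). They pass to auxiliary problems by penalization and variational principles, and then need a separate optimality theorem for those problems, such as that of Ioffe and Rockafellar (1996). Mordukhovich (2006b, Section 6.2) follows this route in separable reflexive spaces. These proofs also give the Weierstrass condition, which is claimed neither in MWW nor here.

Our proof has three parts.

**(a)** We regard $x(\cdot)$, $x(\cdot-\Delta)$ and $\dot x(\cdot)$ as three independent $L^2$ functions. The dynamics and the cost define a closed set $S$. The relations between the three functions, together with (1.2), define a closed *convex* set $T$. The extremal principle separates $S$ from $T$.

**(b)** A normal to $T$ is a pair of adjoint arcs, by integration by parts. A normal to $S$ can be evaluated at almost every time.

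**(c)** One Gronwall estimate gives both the compactness of the multipliers and the nontriviality of their limit.

Under the Lipschitz, continuity and compactness assumptions of Section 2, this proves Theorems 4 and 5 of MWW with fewer hypotheses, except for one clause. That clause says that the closure can be dropped from the Euler-Lagrange inclusion when $X$ is reflexive, and we give a counterexample to it.

Several ingredients come from earlier work. The extremal principle is due to Kruger and Mordukhovich and, in Asplund spaces, to Mordukhovich and Shao (1996). Decoupling an arc from the arguments of the integrand is familiar from the finite-dimensional proofs above. Ioffe (2019b) points out that nonconvex separation in the uniform topology leads to relaxed systems; our sets are closed in $L^2$ without relaxation. Normals to sets of selections were studied by Mehlitz and Wachsmuth (2018), and approximate subgradient formulas for integrals by Correa, Hantoute and Pérez-Aros (2018). The closest work to part (b) is that of Garrido, Pérez-Aros and Vilches (2022). They interchange infimum and integral in nonseparable spaces and apply the calculus in the Asplund space $L^p(I;X)$ to Lipschitzian variational problems, using Clarke subgradients.

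Section 2 lists the assumptions, Section 3 collects the general tools, and Section 4 shows how to evaluate normals pointwise. The main theorem is proved in Section 5 and applied to functional constraints in Section 6. Section 7 contains the counterexample.

Products carry the maximum norm and their duals the sum norm. Closed unit balls are denoted by $\mathbb B$ and $\mathbb B^*$, and "clco" is the norm-closed convex hull. Measurable means strongly measurable, and all selections are measurable.

## 2. Standing assumptions

Fix an optimal solution $\bar x$ and put

$$\bar z(t):=(\bar x(t),\bar x(t-\Delta),\dot{\bar x}(t)),\qquad \bar e:=(\bar x(a),\bar x(b)).$$

We assume that there are positive constants $M,M_F,L,\mu$ and an open set $U\subset M\mathbb B$ containing $\bar x(I)$ such that the following hold with $V:=U\times M\mathbb B$.

**(A1)** For a.e. $t\in[a-\Delta,a]$, the set $C(t)\subset M\mathbb B$ is compact and convex, $C$ is Hausdorff continuous at $t$, and $\|\bar x(t)\|<M$.

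**(A2)** On $V\times I$ the values of $F$ are nonempty compact subsets of $M_F\mathbb B$. Each $F(\cdot,\cdot,t)$ is $L$-Lipschitz on $V$ in the Hausdorff metric.

**(A3)** The function $f$ is bounded on $V\times M_F\mathbb B\times I$. Each $f(\cdot,t)$ is $L$-Lipschitz on
$$A_\mu(t):=\{(x,y,v)\mid (x,y)\in V,\ v\in F(x,y,s)\text{ for some } s\in(t-\mu,t]\cap I\}$$
and on a neighborhood in $V\times X$ of each point of this set.

**(A4)** There is a set $I_0\subset I$ of full measure such that $F(x,y,\cdot)$ and $f(x,y,v,\cdot)$ are continuous at each point of $I_0$, for all $(x,y)\in V$ and $v\in M_F\mathbb B$.

**(A5)** The function $\varphi$ is $L$-Lipschitz around $\bar e$, and $\Omega$ is closed around $\bar e$.

These conditions follow from hypotheses (H1)–(H3), (H4'), (H5') and (H6) of MWW, read with two conventions.

First, the uniformity in (H5') is taken to include that the exceptional set of times does not depend on $(x,y,v)$.

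Second, the Lipschitz conditions are meant on neighborhoods. This accounts for the strict inequality in (A1) and the last requirement in (A3). MWW explain the Lipschitz condition on $F$ in this way after their (H3), and they use the condition on $f$ in this way in their Theorems 3 and 4. Some such convention is necessary. For $X=\mathbb R$ and $F\equiv\{0\}$, the function $f=v^{1/3}$ is Lipschitz on $A_\mu(t)$ but has no limiting subgradients there.

We do not assume relaxation stability or compactness of $\Omega_a$. From (H6) we keep only the convexity of $C(t)$.

## 3. Tools of variational analysis

A Banach space $E$ is *Asplund* if its separable subspaces have separable duals. For $g\colon E\to(-\infty,\infty]$ finite at $w$, the *Fréchet subdifferential* $\widehat\partial g(w)$ consists of the $\zeta\in E^*$ with

$$\langle\zeta,w'-w\rangle\le g(w')-g(w)+o(\|w'-w\|).$$

The *limiting subdifferential* $\partial g(w)$ consists of the weak* limits of sequences $\zeta_k\in\widehat\partial g(w_k)$ with $w_k\to w$ and $g(w_k)\to g(w)$. Applied to the indicator function $\delta_\Theta$ of a set, these definitions give the normal cones $\widehat N(w;\Theta)$ and $N(w;\Theta)$. For time-dependent data MWW use the larger sets $\partial_+$ and $N_+$, in which $t$ may also vary in the limit.

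A set $\Theta$ is *sequentially normally compact* (SNC) at $w$ if, whenever $w_k\to w$ in $\Theta$ and $\nu_k\in\widehat N(w_k;\Theta)$ converge weak* to zero, we have $\|\nu_k\|\to0$.

Besides Ekeland's principle, we use the following standard facts, in which $E$ is Asplund.

**(E)** *Extremal principle* (Mordukhovich, 2006a, Theorem 2.20). Let $S,T\subset E$ be closed and $\bar s\in S\cap T$. Suppose that $(S+c_j)\cap T\cap O=\emptyset$ for a neighborhood $O$ of $\bar s$ and a sequence $c_j\to0$. Then for each $\varepsilon>0$ there are $s\in S$ and $s'\in T$ within $\varepsilon$ of $\bar s$, and
$$\xi\in\widehat N(s;S),\quad \xi'\in-\widehat N(s';T)\quad\text{with}\quad\|\xi'\|=1,\quad\|\xi-\xi'\|\le\varepsilon.$$

**(F)** *Fuzzy sum rule* (Fabian, 1989; Mordukhovich, 2006a, Theorem 2.33). Let $\Theta$ be closed, let $g_1,\dots,g_n$ be Lipschitz around $w\in\Theta$, and let $\lambda_i\ge0$. If $\zeta\in\widehat\partial(\sum\lambda_ig_i+\delta_\Theta)(w)$, then for each $\varepsilon>0$
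$$\zeta\in\sum\lambda_i\widehat\partial g_i(w_i)+\widehat N(w_0;\Theta)+\varepsilon\mathbb B^*$$
with some $w_0,\dots,w_n$ within $\varepsilon$ of $w$. Zero coefficients are allowed because Fréchet subgradients exist at a dense set of points.

**(G)** *Geometry of the dual* (Diestel and Uhl, 1977; Mordukhovich, 2006a, Section 2.2). Bounded sequences in $E^*$ have weak* convergent subsequences. The space $E^*$ has the Radon-Nikodým property. Consequently, each closed bounded convex subset of $E^*$ is the norm-closed convex hull of its extreme points, and $L^2(I;E)^*=L^2(I;E^*)$. The space $L^2(I;E)$ is Asplund, since each of its separable subspaces lies in some $L^2(I;Y)$ with $Y^*$ separable.

**(M)** *Selections* (Castaing and Valadier, 1977, Chapter III). An a.e. Hausdorff continuous multifunction of $t$ with nonempty compact values is, off a null set, a measurable multifunction into a separable subspace. Hence it has a sequence of selections dense in almost every value, and a selection nearest to any given point.

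It is convenient to name the sets that (F) produces. Let $\Gamma_\varepsilon(\lambda;g,\Theta,w)$ be the set of all sums $\lambda\alpha+\nu+\beta$ with

$$\alpha\in\widehat\partial g(w_1)\cap L\mathbb B^*,\qquad \nu\in\widehat N(w_2;\Theta),\qquad \|w_1-w\|,\ \|w_2-w\|,\ \|\beta\|\le\varepsilon .$$

Suppose that $g$ is continuous at $w$, that $\varepsilon_k\to0$, and that $\lambda_k\to\lambda$. Extracting a weak* convergent subsequence of the $\alpha$'s shows that

$$\zeta_k\in\Gamma_{\varepsilon_k}(\lambda_k;g,\Theta,w),\quad \zeta_k\xrightarrow{w^*}\zeta\quad\Longrightarrow\quad\zeta\in\lambda\partial g(w)+N(w;\Theta).\tag{3.1}$$

LEMMA 1 **(almost minimizers).** *Let $E$ be Asplund, $\Theta\subset E$ closed, $g$ $L$-Lipschitz around $w\in\Theta$, $\lambda\ge0$, and $\zeta\in E^*$. Put*
$$\gamma(\rho):=\sup\{\langle\zeta,w'-w\rangle-\lambda(g(w')-g(w))\mid w'\in\Theta,\ \|w'-w\|<\rho\}.$$
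*If $\liminf_{\rho\downarrow0}\gamma(\rho)/\rho=0$, then $\zeta\in\Gamma_\varepsilon(\lambda;g,\Theta,w)$ for every $\varepsilon>0$.*

*Proof.* Choose $\rho<\varepsilon$ such that $g$ is $L$-Lipschitz on $w+\rho\mathbb B$ and $\gamma(\rho)\le\varepsilon\rho/8$. Apply Ekeland's principle to $\lambda g-\zeta$ on $\Theta\cap(w+\frac\rho2\mathbb B)$. It gives a point $w_0$ with $\|w_0-w\|\le\rho/4$ that minimizes $\lambda g-\zeta+\frac\varepsilon2\|\cdot-w_0\|$ on this set, and hence locally on $\Theta$. Now use (F) with tolerance $\rho/4$. ∎

The next lemma is a variant of the Fatou lemma for set-valued integrals. It is the only place where the dual space has to be Asplund.

LEMMA 2 **(pointwise location of weak\* limits).** *Let $E$ and $E^*$ be Asplund. Suppose that $u_k\to u$ weak\* in $L^2(I;E^*)$ and that $\|u_k(t)\|\le h(t)$ a.e. for an integrable $h$. Let $K(t)$ be the set of weak\* limits of subsequences of $(u_k(t))$. Then $u(t)\in\operatorname{clco}K(t)$ a.e. The closure is unnecessary if $\dim E<\infty$.*

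*Proof.* Off a null set, $u$ and all $u_k$ take values in a separable subspace $W\subset E^*$. Since $W^*$ is separable, there is a countable set $D\subset E$ such that $\{x|_W\mid x\in D\}$ is dense in $\{x|_W\mid x\in E\}$. Fatou's lemma on measurable subsets of $I$ gives, for a.e. $t$,

$$\langle u(t),x\rangle\le\limsup_k\langle u_k(t),x\rangle$$

for all $x\in D$, and then for all $x\in E$ by density. Fix such a $t$. By (G), the right side equals the maximum of $\langle\cdot,x\rangle$ over $K(t)$. So $u(t)$ lies in the weak* closed convex hull $Q$ of $K(t)$.

Every $\omega$ in the weak* closure of $\{u_k(t)\}$ satisfies $|\langle\omega,x\rangle|\le h(t)\|x|_W\|$. Thus $D$ separates the points of this weak* compact set, which is therefore metrizable. It follows that $K(t)$ is the set of all cluster points of the sequence, so it is weak* compact. By Milman's theorem $K(t)$ contains the extreme points of $Q$, and (G) gives $Q=\operatorname{clco}K(t)$. In finite dimensions $\operatorname{co}K(t)$ is already compact. ∎

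## 4. Pointwise evaluation of normals

From now on $X$ is Asplund. We first make the data globally Lipschitzian in the state. Choose $\delta>0$ so that $\bar x(I)+\delta\mathbb B\subset U$, the function $\varphi$ is $L$-Lipschitz on $\bar e+\delta\mathbb B$, and $\Theta:=\Omega\cap(\bar e+\delta\mathbb B)$ is closed. Let $\pi_r$ be the radial retraction onto $r\mathbb B$, which is 2-Lipschitz. Define

$$R_t(x,y):=(\bar x(t)+\pi_\delta(x-\bar x(t)),\pi_M(y))\in V,$$

$$G(t):=\{(x,y,v)\mid v\in F(R_t(x,y),t)\},\qquad f_t(x,y,v):=f(R_t(x,y),v,t).$$

For a.e. $t$, the set $G(t)$ and the function $f_t$ agree with $\operatorname{gph}F(\cdot,\cdot,t)$ and $f(\cdot,t)$ near $\bar z(t)$. Let $\mathcal G$ be the set of selections of $G$ in $L^2(I;X^3)$. After doubling $L$, we have the following properties.

**(i)** *The set $G(t)$ is closed, and each Fréchet normal $(\nu_1,\nu_2,\nu_3)$ to it satisfies $\|(\nu_1,\nu_2)\|\le L\|\nu_3\|$.*

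Indeed, any displacement $h$ of $(x,y)$ can be matched within $G(t)$ by a displacement of $v$ of norm at most $L\|h\|$.

**(ii)** *The function $f_t$ is $L$-Lipschitz on $G(t)$ and around each of its points. For $z\in\mathcal G$, the function $t\mapsto f_t(z(t))$ is bounded and measurable.*

Only measurability needs comment. It follows from (A3) and (A4) by approximating the argument of $f$ by simple functions with values in its range.

**(iii)** *If $t_0\in I_0$, $t_0<b$, and $w_0\in G(t_0)$, there is $w\in\mathcal G$ with $w(t)\to w_0$ and $f_t(w(t))\to f_{t_0}(w_0)$ as $t\downarrow t_0$.*

To see this, write $w_0=(x,y,v_0)$. The multifunction $t\mapsto F(R_t(x,y),t)$ is continuous at the points of $I_0$. By (M) it has a selection $v(t)$ nearest to $v_0$, and $w(t):=(x,y,v(t))$ tends to $w_0$. For $t_0\le t<t_0+\mu$, both $(R_t(x,y),v(t))$ and $(R_{t_0}(x,y),v_0)$ lie in $A_\mu(t)$. So (A3) and (A4) give the convergence of the values.

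LEMMA 3 **(localization).** *Let $X$ be Asplund and let (A1)–(A5) hold. Given $z\in\mathcal G$, $\lambda\ge0$ and $\zeta\in L^2(I;(X^*)^3)$, put*
$$g(w,t):=\langle\zeta(t),w-z(t)\rangle-\lambda\big(f_t(w)-f_t(z(t))\big).$$
*Suppose that*
$$\int_I g(w(t),t)\,dt\le o(\|w-z\|_2)\quad\text{for } w\in\mathcal G.\tag{4.1}$$
*Then, for a.e. $t$, we have $\zeta(t)\in\Gamma_\varepsilon(\lambda;f_t,G(t),z(t))$ for all $\varepsilon>0$.*

*Proof.* Let $\mathcal G_n$ consist of the $w\in\mathcal G$ with $\|w(t)-z(t)\|\le1/n$ a.e. The functions $g(w(\cdot),\cdot)$, $w\in\mathcal G_n$, are dominated by $\|\zeta(\cdot)\|+\lambda L$. This family is closed under pairwise maxima, because two selections can be glued along a measurable set. Take an increasing sequence in the family whose integrals tend to the supremum, and let $\gamma_n$ be its limit. Then

$$g(w(t),t)\le\gamma_n(t)\quad\text{a.e., for each } w\in\mathcal G_n.\tag{4.2}$$

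In particular $\gamma_n\ge0$ a.e. By (4.1), $n\int_I\gamma_n\to0$, so Fatou's lemma gives $\liminf_n n\gamma_n(t)=0$ a.e.

Fix a time $t_0\in I_0\cap(a,b)$ at which this holds and $z(t_0)\in G(t_0)$. Require also that $t_0$ be a Lebesgue point of $z$, of $\zeta$, of $t\mapsto f_t(z(t))$, and of every $\gamma_n$. Almost every time qualifies.

Let $w_0\in G(t_0)$ satisfy $\|w_0-z(t_0)\|<1/n$, and take $w$ from (iii). Gluing $w$ with $z$ shows that the inequality in (4.2) holds at almost every $t$ with $\|w(t)-z(t)\|\le1/n$. Choose $t_j\downarrow t_0$ outside the exceptional null set so that $z(t_j)$, $\zeta(t_j)$, $f_{t_j}(z(t_j))$ and $\gamma_n(t_j)$ converge to their values at $t_0$. In the limit we get $g(w_0,t_0)\le\gamma_n(t_0)$.

Thus, for the data at time $t_0$, the number $\gamma(1/n)$ of Lemma 1 is at most $\gamma_n(t_0)$. That lemma completes the proof. ∎

## 5. Euler-Lagrange conditions under geometric endpoint constraints

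We can now prove the main result. Subgradients and normals are taken with $t$ fixed, so the conclusion implies the one written with $\partial_+$ and $N_+$.

THEOREM 1 **(extended Euler-Lagrange conditions).** *Let $\bar x$ be an optimal solution to $(P)$ under (A1)–(A5). Assume that $X$ and $X^*$ are Asplund and that $\Omega_b$ is SNC at $\bar x(b)$. Then there are $\lambda\ge0$ and absolutely continuous arcs $p\colon[a,b]\to X^*$ and $q\colon[a-\Delta,b]\to X^*$ satisfying:*

*— the Euler-Lagrange inclusion, for a.e. $t\in I$,*
$$(\dot p(t),\dot q(t-\Delta))\in\operatorname{clco}\big\{(u,w)\ \big|\ (u,w,p(t)+q(t))\in\lambda\partial f(\bar z(t),t)+N(\bar z(t);\operatorname{gph}F(\cdot,\cdot,t))\big\},\tag{5.1}$$
*where the closure can be omitted if $\dim X<\infty$;*

*— the tail conditions*
$$\langle\dot q(t),\bar x(t)\rangle=\min_{c\in C(t)}\langle\dot q(t),c\rangle\ \text{ a.e. on }[a-\Delta,a),\qquad q=0\ \text{ on }[b-\Delta,b];\tag{5.2}$$

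*— the transversality inclusion*
$$(p(a)+q(a),-p(b))\in\lambda\partial\varphi(\bar e)+N(\bar x(a);\Omega_a)\times N(\bar x(b);\Omega_b);\tag{5.3}$$

*— the nontriviality condition*
$$\lambda+\|p(b)\|>0.\tag{5.4}$$

*Proof.* **Step 1: separation.** For an arc $x$, let $Ax$ be the function $t\mapsto(x(t),x(t-\Delta),\dot x(t))$ on $I$. Let $\mathcal X$ be the set of arcs that satisfy (1.2) and have $\dot x\in L^2$. By (ii), the functional

$$\Phi(z,e):=\varphi(e)+\int_If_t(z(t))\,dt$$

is Lipschitz on $\mathcal G\times\Theta$. In the Asplund space $L^2(I;X^3)\times X^2\times\mathbb R$, define

$$S:=\{(z,e,r)\mid z\in\mathcal G,\ e\in\Theta,\ r\ge\Phi(z,e)\},$$

$$T:=\{(Ax,(x(a),x(b)),r)\mid x\in\mathcal X,\ r\le J[\bar x]\}.$$

Both sets are closed, $T$ is convex, and both contain $\bar s:=(\bar z,\bar e,J[\bar x])$.

A point of $T$ close to $\bar s$ comes from an arc $x$ with $\|x(t)-\bar x(t)\|\le\delta$ on $I$, and $R_t$ acts as the identity along such an arc. If the point also belonged to $S+(0,0,c)$ with $c>0$, then $x$ would be feasible for $(P)$ with $J[x]\le J[\bar x]-c$. This is impossible, so (E) applies.

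With $\varepsilon=2^{-k}$ and $k$ large, we obtain points $(z_k,e_k,r_k)\in S$ and $s_k'\in T$, the latter generated by some $x_k\in\mathcal X$. We write the corresponding functionals as

$$\xi_k=(\zeta_k,\eta_k,-\lambda_k),\qquad\xi_k'=(\zeta_k',\eta_k',-\lambda_k').$$

**Step 2: the normal to $T$.** Write $\zeta_k'=(u,w,\pi)$ and $\eta_k'=(\eta_a,\eta_b)$. Define absolutely continuous arcs $p_k$ and $q_k$ by

$$\dot p_k=u,\quad p_k(b)=-\eta_b,\qquad\dot q_k(\cdot-\Delta)=w,\quad q_k=0\text{ on }[b-\Delta,b].$$

Let $x\in\mathcal X$ and $h:=x-x_k$. Since $T$ is convex, $\langle\zeta_k',Ah\rangle+\langle\eta_k',(h(a),h(b))\rangle\ge0$. Integration by parts turns this into

$$\int_a^b\langle\pi-p_k-q_k,\dot h\rangle\,dt+\langle\eta_a-p_k(a)-q_k(a),h(a)\rangle+\int_{a-\Delta}^a\langle\dot q_k,h\rangle\,dt\ge0 .$$

Here $\dot h$ and $h(a)$ are arbitrary and independent of the tail. Therefore

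$$\zeta_k'=(\dot p_k,\dot q_k(\cdot-\Delta),p_k+q_k),\qquad\eta_k'=(p_k(a)+q_k(a),-p_k(b)),\tag{5.5}$$

$$\int_{a-\Delta}^a\langle\dot q_k,c-x_k\rangle\,dt\ge0\quad\text{for every selection } c\text{ of } C.\tag{5.6}$$

**Step 3: the normal to $S$.** The coordinate $r$ can be increased within $S$, so $\lambda_k\ge0$. For $(z,e)\in\mathcal G\times\Theta$, test $\xi_k$ on the point $(z,e,r_k+\Phi(z,e)-\Phi(z_k,e_k))\in S$. Since $\Phi$ is Lipschitz, we get

$$\langle\zeta_k,z-z_k\rangle+\langle\eta_k,e-e_k\rangle-\lambda_k\big(\Phi(z,e)-\Phi(z_k,e_k)\big)\le o(\|z-z_k\|_2+\|e-e_k\|).$$

Taking $e=e_k$ gives the hypothesis of Lemma 3, and taking $z=z_k$ gives that of Lemma 1. Put

$$d_k(t):=\|\zeta_k(t)-\zeta_k'(t)\|+\|z_k(t)-\bar z(t)\|+2^{-k}.$$

The two lemmas yield

$$\zeta_k'(t)\in\Gamma_{d_k(t)}(\lambda_k;f_t,G(t),\bar z(t))\ \text{ a.e.},\qquad\eta_k'\in\Gamma_{3\cdot2^{-k}}(\lambda_k;\varphi,\Omega,\bar e).\tag{5.7}$$

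Since $\|d_k\|_2=O(2^{-k})$, the sum $\sum_kd_k$ belongs to $L^2$. In particular $d_k\to0$ a.e.

**Step 4: the estimate.** By (5.5), (5.7) and property (i),

$$\|(\dot p_k(t),\dot q_k(t-\Delta))\|\le L\|p_k(t)+q_k(t)\|+(1+L)(L\lambda_k+d_k(t))\quad\text{a.e.}$$

On $I$, the sum $\|p_k(t)\|+\|q_k(t)\|$ is at most

$$m_k(t):=\|p_k(b)\|+\int_t^b\|(\dot p_k(s),\dot q_k(s-\Delta))\|\,ds .$$

Put $\sigma_k:=\lambda_k+\|p_k(b)\|+\|d_k\|_2$, which is a bounded sequence. Gronwall's inequality for $m_k$ gives a constant $\kappa$, independent of $k$, such that

$$m_k(t)\le\kappa\sigma_k,\qquad\|(\dot p_k(t),\dot q_k(t-\Delta))\|\le\kappa(\sigma_k+d_k(t))\quad\text{a.e.}\tag{5.8}$$

By (5.5), these bounds control $\zeta_k'$ and $\eta_k'$, and we also have $|\lambda_k'|\le\lambda_k+2^{-k}$. Since $\|\xi_k'\|=1$, it follows that

$$\inf_k\sigma_k>0.\tag{5.9}$$

**Step 5: the limit.** By (G), we may assume that $\xi_k'$ converges weak* and that $\lambda_k\to\lambda\ge0$. Define $p$ and $q$ from the limit of $\xi_k'$ as in Step 2. Then $q=0$ on $[b-\Delta,b]$, the derivatives $\dot p_k,\dot q_k$ converge weak* in $L^2$ to $\dot p,\dot q$, and $p_k(t)\to p(t)$ and $q_k(t)\to q(t)$ weak* for every $t$.

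By (3.1) and (5.7), for a.e. $t$ every weak* limit of a subsequence of $(\dot p_k(t),\dot q_k(t-\Delta))$ belongs to the set in braces in (5.1). By (5.8), these derivatives have a common integrable bound. Lemma 2 now gives (5.1), without the closure if $\dim X<\infty$. The transversality inclusion (5.3) follows from (3.1) and the second part of (5.7).

The derivatives $\dot q_k$ vanish beyond $b-\Delta$, and $x_k\to\bar x$ in $L^2$ on $[a-\Delta,b-\Delta]$. Hence (5.6) gives $\int_{a-\Delta}^a\langle\dot q,c-\bar x\rangle\,dt\ge0$ for every selection $c$ of $C$. Let $(c_n)$ be a dense sequence of selections from (M). Taking $c=c_n$ on an arbitrary measurable set and $c=\bar x$ elsewhere, we obtain (5.2).

Finally, suppose that $\lambda=0$ and $p(b)=0$. By (5.7), there are Fréchet normals $\nu_k$ to $\Omega_b$, at points converging to $\bar x(b)$, with $\|p_k(b)+\nu_k\|\to0$. They converge weak* to zero, and hence in norm by the SNC property. Then $\sigma_k\to0$, which contradicts (5.9). This proves (5.4). ∎

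## 6. Endpoint constraints given by equalities and inequalities

Let $(P_0)$ be the version of $(P)$ in which the endpoint cost is $\varphi_0(x(b))$ and (1.3) is replaced by

$$x(a)=x_0,\qquad\varphi_i(x(b))\le0\quad(1\le i\le m),\qquad\varphi_i(x(b))=0\quad(m<i\le m+r).$$

The standard device of adding constant states reduces this problem to Theorem 1.

THEOREM 2 **(functional endpoint constraints).** *Let $\bar x$ be an optimal solution to $(P_0)$ under (A1)–(A4). Assume that $X$ and $X^*$ are Asplund and that $\varphi_0,\dots,\varphi_{m+r}$ are Lipschitz around $\bar x(b)$. Then there are $\lambda_0,\dots,\lambda_{m+r}\ge0$, not all zero, and absolutely continuous arcs $p,q$ satisfying (5.1) with $\lambda=\lambda_0$, the tail conditions (5.2), and*
$$\lambda_i\varphi_i(\bar x(b))=0\quad(1\le i\le m),$$
$$-p(b)\in\sum_{i=0}^m\lambda_i\partial\varphi_i(\bar x(b))+\sum_{i=m+1}^{m+r}\lambda_i\big[\partial\varphi_i(\bar x(b))\cup\partial(-\varphi_i)(\bar x(b))\big].$$
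*The closure in (5.1) can be omitted if $\dim X<\infty$.*

*Proof.* Add a state $\alpha\in\mathbb R^{m+r}$ with $\dot\alpha=0$ and zero tail. Put $\Omega_a:=\{(x_0,0)\}$ and

$$\Omega_b:=\{(x,\alpha)\mid\varphi_i(x)\le\alpha_i\text{ for } 1\le i\le m,\ \ \varphi_i(x)=\alpha_i\text{ for } i>m\}.$$

Then $(\bar x,0)$ solves a problem of type $(P)$ that satisfies (A1)–(A5).

Let $(x^*,-\beta)\in\widehat N((x,\alpha);\Omega_b)$ with $x$ near $\bar x(b)$. Varying $\alpha_i$ for $i\le m$ shows that $\beta_i\ge0$, and that $\beta_i=0$ when $\varphi_i(x)<\alpha_i$. Testing on the points $\big(x',(\alpha_i+\varphi_i(x')-\varphi_i(x))_i\big)\in\Omega_b$ shows that $x^*\in\widehat\partial(\sum\beta_i\varphi_i)(x)$. In particular, $\|x^*\|$ is at most a fixed multiple of $\|\beta\|$. Since $\beta$ is finite-dimensional, $\Omega_b$ is SNC at $(\bar x(b),0)$.

Now apply (F) along a sequence of such normals, and pass to a subsequence on which the signs of the $\beta_i$ are fixed. We find that every $(x^*,-\beta)\in N((\bar x(b),0);\Omega_b)$ satisfies

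$$x^*\in\sum_{i=1}^{m+r}|\beta_i|\,\partial(s_i\varphi_i)(\bar x(b))$$

for some signs $s_i=\pm1$, where $s_i=1$ and $\beta_i\varphi_i(\bar x(b))=0$ for $i\le m$.

Apply Theorem 1, and let $(x^*,-\beta)$ be the normal to $\Omega_b$ occurring in (5.3). Set $\lambda_0:=\lambda$ and $\lambda_i:=|\beta_i|$, and keep the $X^*$-components of the adjoint arcs. The new graph is a product and the costs do not depend on $\alpha$, so the stated inclusions and tail conditions follow by projection. If all $\lambda_i$ vanished, then $x^*=0$ and the whole adjoint arc would vanish at $b$, contrary to (5.4). ∎

## 7. The closure cannot be omitted in Hilbert space

MWW remove the closure from (5.1) in reflexive spaces on the ground that bounded convex sets are closed there. However, even the convex hull of a compact set need not be closed, and the conclusion itself can fail.

THEOREM 3 **(necessity of the closure).** *There is a problem in $\ell^2$, satisfying (A1)–(A5) and all the hypotheses of Theorems 4 and 5 of MWW, whose optimal solution admits no multipliers satisfying (5.2), (5.4), and (5.1) with "co" in place of "clco". This remains true with $\partial_+$ and $N_+$ in (5.1).*

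*Proof.* Let $X$ be complex $\ell^2$, regarded as a real Hilbert space. We use the trigonometric moment curve and its primitive,

$$e(s):=(2^{-n}e^{ins})_{n\ge1},\qquad E(s):=\big(2^{-n}e^{ins}/(in)\big)_{n\ge1}.$$

The set $K:=e(\mathbb R)$ is compact, and $0\notin\operatorname{co}K$. Indeed, if $\sum_jc_jz_j^n=0$ for all $n\ge1$ and finitely many distinct unimodular $z_j$, then all $c_j$ vanish by the Vandermonde determinant.

Let $I=[1,2]$, $\Delta=1$, $r_0:=\exp(-\exp 1)$, and $\theta(r):=\log\log(1/r)$. On $(0,r_0)$ the function $\theta$ is decreasing and greater than 1, and $r|\theta'(r)|=1/\log(1/r)$. For $0<\|x\|<r_0$, define

$$W(t,x):=\frac{\langle E(t\theta(\|x\|)),x\rangle}{\theta(\|x\|)},\qquad\psi(t,x):=\frac{\partial W}{\partial t}(t,x)=\langle e(t\theta(\|x\|)),x\rangle,$$

and let both functions vanish at $x=0$. Differentiation gives a constant $\kappa$ such that

$$\|\nabla_xW(t,x)\|\le\frac{\kappa}{\theta(\|x\|)},\qquad\operatorname{dist}(\nabla_x\psi(t,x);K)\le\frac{\kappa}{\log(1/\|x\|)}.\tag{7.1}$$

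Thus $W$ is $C^1$ and $\psi(t,\cdot)$ is Lipschitz, uniformly in $t$.

Put $\omega(x):=\kappa\|x\|/\theta(\|x\|)$ and $\omega(0):=0$. This function is $C^1$ with $\nabla\omega(0)=0$. Considering the larger of $\|x\|$ and $\|v\|$, we see that $|\langle\nabla_xW(t,x),v\rangle|\le\omega(x)+\omega(v)$. Take

$$f(x,y,v,t):=\psi(t,x)+\omega(x)+\omega(v),\qquad\varphi(x_a,x_b):=-W(2,x_b),$$

$$F\equiv Q:=\{v\mid|v_n|\le2^{-n}r_0/2\text{ for all }n\},\qquad C\equiv\{0\},\qquad\Omega:=\{0\}\times X.$$

Let $M=M_F=r_0/2$, and let $U$ be the open ball of this radius. All feasible arcs stay in $U$, so the values of the costs outside the ball of radius $r_0$ play no role. The set $Q$ is compact and convex, and $f$ is Lipschitz in $(x,v,t)$ on $U\times M_F\mathbb B\times I$. Hence the regularity hypotheses hold.

By construction,

$$f(x,y,v,t)\ge\frac{\partial W}{\partial t}(t,x)+\langle\nabla_xW(t,x),v\rangle .$$

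Integration gives $J[x]\ge0=J[0]$ for every feasible arc, so $\bar x=0$ is optimal. The minorant is affine in $v$, so the same bound holds for the relaxed problem. Thus the problem is stable with respect to relaxation.

The set $Q$ is convex and symmetric and has dense linear span. Hence $N_+(0;\operatorname{gph}F(\cdot,\cdot,t))=\{0\}$.

Next, let $\xi\in\widehat\partial\psi(t,\cdot)(0)$. Given $s\in\mathbb R$ and $h\ne0$, choose $r_j\downarrow0$ with $t\theta(r_j\|h\|)\equiv s\pmod{2\pi}$. Testing at $r_jh$ gives $\langle e(s)-\xi,h\rangle\ge0$. Since $h$ is arbitrary, any such $\xi$ lies in $K$. Together with (7.1) and the compactness of $K$, this shows that

$$\partial_+f(0,0,0,t)\subset K\times\{0\}\times\{0\}.$$

Consequently, (5.1) without the closure implies that, for a.e. $t\in I$,

$$p(t)+q(t)=0,\qquad\dot q(t-\Delta)=0,\qquad\dot p(t)\in\lambda\operatorname{co}K .$$

By (5.2) we get $q=0$, and hence $p=0$. Then (5.4) forces $\lambda>0$, so $0\in\operatorname{co}K$, a contradiction. The problem is also an instance of $(P_0)$ with $m=r=0$, where nontriviality means $\lambda_0>0$, and the same contradiction results. ∎

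## References

BOUACH, A., HADDAD, T. and MORDUKHOVICH, B.S. (2024) Discrete approximations and optimality conditions for integro-differential inclusions. arXiv:2408.02856.

CASTAING, C. and VALADIER, M. (1977) *Convex Analysis and Measurable Multifunctions.* Lecture Notes in Mathematics **580**, Springer, Berlin.

CLARKE, F.H. (2005) Necessary conditions in dynamic optimization. *Memoirs of the American Mathematical Society* **173**, No. 816.

CORREA, R., HANTOUTE, A. and PÉREZ-AROS, P. (2018) Sequential and exact formulae for the subdifferential of nonconvex integral functionals. arXiv:1803.05521.

DIESTEL, J. and UHL, J.J. (1977) *Vector Measures.* American Mathematical Society, Providence, R.I.

FABIAN, M. (1989) Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss. *Acta Universitatis Carolinae, Mathematica et Physica* **30**, 51–56.

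GARRIDO, J.G., PÉREZ-AROS, P. and VILCHES, E. (2022) Integral functionals on nonseparable Banach spaces with applications. arXiv:2208.00507.

IOFFE, A.D. (1997) Euler-Lagrange and Hamiltonian formalisms in dynamic optimization. *Transactions of the American Mathematical Society* **349**, 2871–2900.

IOFFE, A.D. (2019a) On generalized Bolza problem and its application to dynamic optimization. *Journal of Optimization Theory and Applications* **182**, 285–309.

IOFFE, A.D. (2019b) Towards the theory of strong minimum. A view from variational analysis. arXiv:1904.10647.

IOFFE, A.D. and ROCKAFELLAR, R.T. (1996) The Euler and Weierstrass conditions for nonsmooth variational problems. *Calculus of Variations and Partial Differential Equations* **4**, 59–87.

MEHLITZ, P. and WACHSMUTH, G. (2018) The limiting normal cone to pointwise defined sets in Lebesgue spaces. *Set-Valued and Variational Analysis* **26**, 449–467.

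MORDUKHOVICH, B.S. (1995) Discrete approximations and refined Euler-Lagrange conditions for nonconvex differential inclusions. *SIAM Journal on Control and Optimization* **33**, 882–915.

MORDUKHOVICH, B.S. (2006a) *Variational Analysis and Generalized Differentiation, I: Basic Theory.* Springer, Berlin.

MORDUKHOVICH, B.S. (2006b) *Variational Analysis and Generalized Differentiation, II: Applications.* Springer, Berlin.

MORDUKHOVICH, B.S. and SHAO, Y. (1996) Extremal characterizations of Asplund spaces. *Proceedings of the American Mathematical Society* **124**, 197–205.

MORDUKHOVICH, B.S., WANG, D. and WANG, L. (2008) Optimal control of delay-differential inclusions with multivalued initial conditions in infinite dimensions. *Control and Cybernetics* **37**, No. 2.

MORDUKHOVICH, B.S. and WANG, L. (2003) Optimal control of constrained delay-differential inclusions with multivalued initial conditions. *Control and Cybernetics* **32**, 585–609.

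VINTER, R.B. and ZHENG, H. (1997) The extended Euler-Lagrange condition for nonconvex variational problems. *SIAM Journal on Control and Optimization* **35**, 56–77.
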